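# Risk aversion, patience and the number of equilibria: a moment approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchange economies with two goods, positive endowments and any finite number of impatience types. The types share a HARA Bernoulli utility with parameter $\gamma>1$, and consumption is constrained only by the domain of this utility. We show that a bound $B$ on the ratio between the largest and the smallest discount factor bounds the number of equilibria, independently of the number of types. We compute the maximum exactly: it is the order of the largest positive definite section of an explicit Toeplitz matrix. For fixed $\gamma>2$ and $B\to\infty$, it is asymptotic to $\kappa(\gamma)B^{1/(4\gamma)}$, where $\kappa(\gamma)$ is the first positive pole of a solution of the third Painlevé equation. For $\gamma=3$, three equilibria are possible exactly when $B>729$, and five exactly when $B$ exceeds an algebraic number close to $4.84\times10^5$.

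## 1. Introduction and statements of the main results

When equilibrium is not unique, the predictive content of a model depends on how many equilibria it can have. Geanakoplos and Walsh [5] suggested that, with two goods, multiplicity requires substantial heterogeneity. This paper determines, for HARA preferences, how much heterogeneity in patience each further equilibrium requires.

There are two goods and $c$ impatience types. Type $i$ has endowment $(e_i,f_i)$, with $e_i,f_i>0$, and utility
$$u_H(x)+\beta_iu_H(y),\qquad u_H(x)=\frac{\gamma}{1-\gamma}\Big(b+\frac a\gamma x\Big)^{1-\gamma},$$
where $\gamma>1$, $a>0$, $b\ge0$ and $0<\beta_1\le\dots\le\beta_c$. As in Loi and Matta [9], demand is computed on the whole domain of $u_H$. For $b=0$ this is the usual CRRA model. If $b>0$ and one imposes $x,y\ge0$, our results count the interior equilibria.

Our starting point is the main result of [9].

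**Theorem LM.** *If $1<\gamma\le c/(c-1)$, the equilibrium is unique.*

Outside this range, the polynomial method of [9] gives at most $2c-1$ equilibria. Both statements lose their force as $c$ grows. We replace the number of types by the range of their patience.

For $B>1$, let $N(\gamma,B)$ be the supremum of the number of equilibrium prices over all economies with $\beta_c/\beta_1\le B$, the endowments and $c$ being arbitrary. Set
$$\theta=\frac1{\gamma-1},\qquad S=B^{1/(2\gamma)},\qquad \rho=\frac{S-1}{S+1},$$
and define $d_0=1,d_1,d_2,\dots$ by
$$K(\zeta):=\left(\frac{1+2\zeta/\rho+\zeta^2}{1-2\zeta/\rho+\zeta^2}\right)^{\theta/2}=1+2\sum_{k\ge1}d_k\zeta^k. \tag{1}$$

**Theorem 1.** *Let $\gamma>1$ and $B>1$. Then $N(\gamma,B)$ is finite, odd and independent of $a,b$. It equals the largest $m$ for which the Toeplitz matrix $T_m=(d_{|i-j|})_{i,j=1}^m$ is positive definite.*

*If $N=N(\gamma,B)\ge3$, the maximum is attained by an economy with $N-1$ types, whose equilibria are all regular and have strictly positive consumption.*

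For $\gamma\le2$ this gives $N=1$. That case is known: Codenotti, McCune, Penumatcha and Varadarajan [3] proved uniqueness for CES economies in this range, and HARA preferences reduce to CES by a translation. For $\gamma>2$ there is an infinite sequence of thresholds.

**Theorem 2.** *Let $\gamma>2$. There are numbers $1=B_0<B_1<B_2<\cdots$, tending to infinity, such that $N(\gamma,B)=2n+1$ if and only if $B_n<B\le B_{n+1}$. Moreover:*

1. *$B_1=\big(\frac\gamma{\gamma-2}\big)^{2\gamma}$ and $B_2=\big(\frac{1+\rho_2}{1-\rho_2}\big)^{2\gamma}$, where $\rho_2$ is the root in $(\theta,1)$ of $4(\rho^3-\theta)=(\rho-\theta)^3$.*
2. *$N(\gamma,B)^2<1+4(\gamma-2)\big(B^{1/(2\gamma)}-1\big)$ for every $B>1$.*
3. *If $n\ge1$ and $B>B_n$ is sufficiently close to $B_n$, every economy with $\beta_c/\beta_1\le B$ and $2n+1$ equilibria has at least $2n$ types.*

The bound in part 2 has the right order of growth, and the exact constant can be identified.

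**Theorem 3.** *Let $\gamma>2$ and $\nu=\frac{\gamma-2}{\gamma-1}$. The Painlevé III equation*
$$w''=\frac{(w')^2}w-\frac{w'}r+\frac{\nu(1-w^2)}r+w^3-\frac1w \tag{2}$$
*has a unique solution that is holomorphic and zero at $r=0$. This solution has a first positive pole $\kappa(\gamma)$, and*
$$N(\gamma,B)\sim\kappa(\gamma)\,B^{1/(4\gamma)}\qquad\text{as }B\to\infty.$$

**Corollary 4.** *For all $\gamma>1$ and $B>1$ one has $N(\gamma,B)<3B^{1/8}$. No bound $CB^\alpha$ with $\alpha<1/8$ holds for all $\gamma$.*

The method is as follows. In logarithmic form, an economy is described by a function $\xi$ with $|\xi|\le1$ on the interval of admissible patience levels. Each equilibrium beyond the first imposes one moment condition on $\xi$. For given prices this is Markov's $L$-problem of moments [7]. The difficulty is that the prices are unknown as well. Our main step, Proposition 8, shows that in the extremal configuration they all coincide, at the centre of the interval. The Carathéodory–Toeplitz theorem then applies. For Theorem 3 we turn a Riccati equation into a recursion, a device going back to Laguerre; see [12, 1] for related uses.

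We refer to Toda and Walsh [15] for a survey of the literature. Uniqueness under restrictions on endowments is proved in [5, 10, 11, 16]. Examples of multiplicity are constructed in [4, 14], and algebraic methods for counting equilibria are developed in [8].

The closest result on bounded heterogeneity is that of Cao and Wang [2, Proposition 2], a sufficient condition for uniqueness in CES economies with any number of goods. With two goods and unrestricted endowments it reads $1/\gamma>\rho(1+\rho)/(1+\rho^2)$. Our first threshold shows that the exact condition in that case is $1/\gamma\ge\rho/(1+\rho)$. Beyond the uniqueness region, we know of no earlier bound in terms of $\gamma$ and $B$ alone.

Section 2 proves Theorem 1. Section 3 proves Theorems 2 and 3 and Corollary 4, and then treats $\gamma=3$.

## 2. HARA preferences with a bounded patience ratio

Put $\epsilon=1/\gamma$, $\sigma_i=\beta_i^\epsilon$ and $\ell=\gamma b/a$. At the price $p$ of good $x$, the demand of type $i$ is given by
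$$x_i+\ell=\frac{p(e_i+\ell)+f_i+\ell}{p+\sigma_ip^\epsilon},\qquad y_i+\ell=\sigma_ip^\epsilon(x_i+\ell). \tag{3}$$
The condition $\beta_c/\beta_1\le B$ means that, for some $\bar\sigma>0$, all the numbers $s_i=\sigma_i/\bar\sigma$ lie in
$$I=[1/S,S].$$
We use the variable $t=p^{1-\epsilon}/\bar\sigma$, which up to scale is that of [11]. The aggregate excess demand for $x$ is $\big(F(t)-t^\theta G(t)\big)/(\bar\sigma p^\epsilon)$, where
$$F(t)=\sum_{i=1}^c\frac{\phi_i}{t+s_i},\qquad G(t)=\sum_{i=1}^c\frac{\psi_i}{t+s_i}, \tag{4}$$
with $\phi_i=f_i+\ell$ and $\psi_i=\bar\sigma^\theta\sigma_i(e_i+\ell)$. Thus the equilibria are the positive zeros of
$$\log\frac{F(t)}{G(t)}-\theta\log t, \tag{5}$$
and the regular equilibria are its simple zeros. There is always an equilibrium, since (5) goes from $+\infty$ to $-\infty$.

Let $\Omega$ be the Riemann sphere with $[-S,-1/S]$ removed. Let $\mathcal H$ be the set of holomorphic functions $\Phi$ on $\Omega$ that are real on $\Omega\cap\mathbb R$ and satisfy $|\operatorname{Im}\Phi|\le\pi$. By a *density* we mean a measurable function $\xi:(0,\infty)\to[-1,1]$ vanishing outside $I$, modulo null sets.

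**Lemma 5.** *The elements of $\mathcal H$ are exactly the functions*
$$\Phi(t)=C-\int_I\frac{\xi(s)}{t+s}\,ds, \tag{6}$$
*with $C\in\mathbb R$ and $\xi$ a density.*

*If $F,G\not\equiv0$ are as in (4) with $\phi_i,\psi_i\ge0$, then $\log(F/G)\in\mathcal H$. If all $\phi_i,\psi_i$ are positive, its density vanishes on a subinterval of $I$.*

*Proof.* In the upper half-plane, the imaginary part of (6) is the Poisson integral of the function equal to $\pi\xi(s)$ at $-s$. Hence (6) belongs to $\mathcal H$. Conversely, for $\Phi\in\mathcal H$ the bounded harmonic function $\operatorname{Im}\Phi$ is the Poisson integral of its boundary values. This gives (6) with $\pi\xi(s)=\operatorname{Im}\Phi(-s+i0)$.

For nonreal $t$, the values $F(t)$ and $G(t)$ lie in the same open half-plane, upper or lower. For real $t\in\Omega$ they are nonzero and have the same sign, and $F/G$ is positive at infinity. So the principal logarithm of $F/G$ belongs to $\mathcal H$. If all coefficients are positive, $F/G$ is holomorphic and positive at $-s_1$, and therefore $\xi=0$ near $s_1$. $\square$

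For $\underline t=(t_1,\dots,t_m)\in(0,\infty)^m$, $m\ge2$, set $D_{\underline t}(s)=\prod_j(s+t_j)$. Given a density $\xi$ and $\vartheta>0$, we say that $(\xi,\vartheta)$ *fits* $\underline t$ if
$$\int_0^\infty(\xi(s)-\vartheta)\frac{q(s)}{D_{\underline t}(s)}\,ds=0\quad\text{for all polynomials $q$ with }\deg q\le m-2. \tag{7}$$

**Lemma 6.** *The pair $(\xi,\vartheta)$ fits $\underline t$ if and only if, for a suitable $C$ in (6), the function $h=\Phi-\vartheta\log t$ vanishes at $t_1,\dots,t_m$, repetitions being counted as multiplicities.*

*Proof.* Since $\log t=\int_0^\infty\big(\frac1{1+s}-\frac1{t+s}\big)ds$, the divided differences of $h$ are
$$h[t_1,\dots,t_j]=(-1)^j\int_0^\infty\frac{\xi(s)-\vartheta}{(s+t_1)\cdots(s+t_j)}\,ds,\qquad 2\le j\le m.$$
These $m-1$ kernels span the functions $q/D_{\underline t}$ in (7). The constant $C$ is determined by $h(t_1)=0$. $\square$

For $\underline s=(s_1<\dots<s_{2n})$, let $\xi_{\underline s}$ equal $(-1)^{j-1}$ on $(s_j,s_{j+1})$ and $0$ outside $[s_1,s_{2n}]$. If $0<\vartheta<1$, then $(\xi_{\underline s}(s)-\vartheta)\prod_j(s-s_j)<0$ almost everywhere. Hence, for such $\vartheta$,
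$$(\xi_{\underline s},\vartheta)\text{ fits no tuple of length }2n+2. \tag{8}$$

**Lemma 7.** *Let $0<\vartheta<1$. There is at most one $\underline v$, with $-1<v_1<\dots<v_{2n}<1$, such that $\xi_{\underline v}-\vartheta$ is orthogonal on $[-1,1]$ to all polynomials of degree at most $2n-1$.*

*Proof.* For $\lambda\in[0,1]$ and $-1\le v_1\le\dots\le v_{2n}\le1$, let $\xi_{\lambda,\underline v}$ be $\xi_{\underline v}$ with the value $-1$ replaced by $-\lambda$. Let $\Sigma$ be the compact set of pairs $(\lambda,\underline v)$ for which $\xi_{\lambda,\underline v}-\vartheta$ has the stated orthogonality.

On $\Sigma$ all the inequalities on $\underline v$ are strict. Otherwise $\xi_{\lambda,\underline v}-\vartheta$ would change sign at most $2n-1$ times, and some polynomial of degree at most $2n-1$ would have the same sign almost everywhere.

The Jacobian of the $2n$ moment equations with respect to $\underline v$ is a Vandermonde matrix with columns multiplied by nonzero numbers. By compactness and the implicit function theorem, the number of points of $\Sigma$ above $\lambda$ is finite and independent of $\lambda$. So it suffices to treat $\lambda=0$.

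Suppose $\underline v,\underline v'$ are solutions for $\lambda=0$. Put $\Delta=\xi_{0,\underline v}-\xi_{0,\underline v'}$, $Q_1=\prod_j(v-v_j)$ and $Q_2=\prod_j(v-v_j')$. Then $\Delta Q_1\le0\le\Delta Q_2$. Since $\deg(Q_2-Q_1)\le2n-1$, we also have $\int_{-1}^1\Delta\,(Q_2-Q_1)=0$. Hence $\Delta=0$. $\square$

Define, over real polynomials $Q$,
$$\theta_n(S)=\min\Big\{\int_{-\rho}^\rho|Q|\ :\ \deg Q\le2n-2,\ \int_{-1}^1Q=1\Big\}.$$
We are minimizing a norm on a finite-dimensional space, and this norm is continuous and strictly increasing in $\rho$. The minimum is at most $\theta_1(S)=\rho$, and it equals $1$ for $\rho=1$. Therefore $\theta_n$ is an increasing homeomorphism from $(1,\infty)$ onto $(0,1)$.

**Proposition 8.** *If $(\xi,\vartheta)$ fits some $\underline t\in(0,\infty)^{2n}$, then $\vartheta\le\theta_n(S)$. Equality is attained. Whenever it holds, $\xi=\xi_{\underline s}$ with $s_{2n}=S$ and $s_js_{2n+1-j}=1$ for all $j$, and $(\xi,\vartheta)$ fits the tuple $(1,\dots,1)$ of length $2n+1$.*

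*Proof.* **Step 1: duality and compactness.** Set
$$\Theta(\underline t)=\min\Big\{\int_I\frac{|q|}{D_{\underline t}}\ :\ \deg q\le2n-2,\ \int_0^\infty\frac q{D_{\underline t}}=1\Big\}. \tag{9}$$
This is positive, and a constant $q$ shows that it is less than $1$. If $(\xi,\vartheta)$ fits $\underline t$, then (7) gives $\vartheta\le\Theta(\underline t)$.

The functional $q\mapsto\Theta(\underline t)\int_0^\infty q/D_{\underline t}$ has norm one on a subspace of $L^1(I,ds/D_{\underline t})$. By the Hahn–Banach theorem it is represented by a density $\xi$, so that $(\xi,\Theta(\underline t))$ fits $\underline t$. We must therefore maximize $\Theta$.

Take $q/D_{\underline t}$ proportional to $1/((s+t_j)(s+t_k))$, with $k\ne j$. Compare its integral over $I$ with that over $(0,1/S)$, using that $1/(s+t_k)$ decreases. Compare it also with that over $(S,\infty)$, using that $s/(s+t_k)$ increases. This gives, for every $j$,
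$$\Theta(\underline t)\le\frac{2\log S}{\log\big(1+\max(t_j,1/t_j)/S\big)}. \tag{10}$$
So $\Theta$ tends to zero as $\underline t$ leaves compact sets. It is upper semicontinuous, being an infimum of continuous ratios, and hence attains its maximum.

From now on $\underline t$ is any maximizer, $\vartheta=\Theta(\underline t)$, and $\xi$ is any density such that $(\xi,\vartheta)$ fits $\underline t$.

**Step 2: the shape of $\xi$.** Let $q$ be a minimizer in (9). Equality holds in $\vartheta=\int_I\xi q/D_{\underline t}\le\int_I|q|/D_{\underline t}$, so $\xi=\operatorname{sign}q$ on $I$.

Suppose $\xi=1$ on exactly $k$ maximal intervals. Then $\xi-\vartheta$ changes sign $2k$ times on $(0,\infty)$, and (7) forces $2k>2n-2$. On the other hand, $q$ changes sign at least $2k-2$ times inside $I$ and has degree at most $2n-2$.

Hence $k=n$ and $\xi=\xi_{\underline s}$, with $s_1=1/S$ and $s_{2n}=S$. Moreover $q$ is a multiple of $\prod_{j=2}^{2n-1}(s-s_j)$. In particular, the minimizer $q$ is unique and has no negative zeros.

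**Step 3: the prices coincide.** Fix $j$ and replace $t_j$ by $t_j+\eta$. Let $D_\eta$ be the new denominator and $q_\eta$ a corresponding minimizer in (9). By maximality, $\int_I|q_\eta|/D_\eta\le\vartheta$. So the $q_\eta$ are bounded, and by the uniqueness in Step 2 they converge to $q$ as $\eta\to0$. The same inequality gives
$$0\ \ge\ \int_0^\infty(\xi-\vartheta)\frac{q_\eta}{D_\eta}
=\int_0^\infty(\xi-\vartheta)\,q_\eta\Big(\frac1{D_\eta}-\frac1{D_{\underline t}}\Big)
=-\eta\int_0^\infty\frac{(\xi-\vartheta)\,q_\eta}{(s+t_j+\eta)D_{\underline t}},$$
where the first equality uses (7). Letting $\eta\to0$ from both sides, we obtain
$$\int_0^\infty\frac{(\xi-\vartheta)\,q}{(s+t_j)D_{\underline t}}=0.$$
Since $q(-t_j)\ne0$, the polynomials of degree at most $2n-1$ are spanned by $q$ and those divisible by $s+t_j$. Thus $(\xi,\vartheta)$ fits $(\underline t,t_j)$ for every $j$.

If $t_j\ne t_k$, Lemma 6 shows that $(\xi,\vartheta)$ fits $(\underline t,t_j,t_k)$, contrary to (8). So all the $t_j$ equal one number $\tau$, and $(\xi,\vartheta)$ fits $(\tau,\dots,\tau)$ of length $2n+1$.

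**Step 4: the common price is central.** The substitution $v=(s-\tau)/(s+\tau)$ maps the forms $q(s)\,ds/(s+\tau)^m$, $\deg q\le m-2$, onto the forms $Q(v)\,dv$, $\deg Q\le m-2$, on $(-1,1)$.

Taking $m=2n+1$, we see that the image $\underline v$ of $\underline s$ satisfies the condition of Lemma 7. So does its reflection in the origin. Hence $\underline v$ is symmetric, that is, $s_js_{2n+1-j}=\tau^2$. As $s_1s_{2n}=1$, we get $\tau=1$. The same substitution with $m=2n$ gives $\Theta(1,\dots,1)=\theta_n(S)$. $\square$

We record two facts about the numbers $\theta_n$. First, $\theta_{n+1}(S)<\theta_n(S)$. Indeed, in case of equality the extremal density for $n+1$ would be extremal for $n$, and it has too many jumps. Second,
$$\frac1{\theta_n(S)}\ge1+\frac{n(n+1)}{S-1}. \tag{11}$$
To see this, take $Q(v)$ proportional to $\mathcal L_n'(v/\rho)^2$, where $\mathcal L_n$ is the Legendre polynomial. Then use $\int_{-1}^1(\mathcal L_n')^2=n(n+1)$, the bound $|\mathcal L_n'|\ge n(n+1)/2$ outside $[-1,1]$, and $1/\rho-1=2/(S-1)$.

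*Proof of Theorem 1.* Let $n\ge0$ be the number of indices $k\ge1$ with $\theta<\theta_k(S)$. It is finite by (11). We first prove that
$$N(\gamma,B)=2n+1. \tag{12}$$

**Upper bound.** Suppose an economy has at least $2k$ equilibria. Lemmas 5 and 6 and Proposition 8 give $\theta\le\theta_k(S)$. The inequality is strict, because the density of the economy vanishes on a subinterval of $I$. So $k\le n$, and there are at most $2n+1$ equilibria.

**Lower bound.** We may assume $n\ge1$. Choose $S'\in(1,S)$ with $\theta_n(S')=\theta$. Proposition 8, applied to $S'$, gives $\underline s^{\,0}$ in the interior of $I$ such that the equations
$$\int_0^\infty(\xi_{\underline s}(s)-\theta)\frac{s^k}{D_{\underline t}(s)}\,ds=0,\qquad 0\le k\le2n-1,$$
hold for $\underline s=\underline s^{\,0}$ and $\underline t=(1,\dots,1)$ of length $2n+1$. Their Jacobian in $\underline s$ is again a Vandermonde matrix with nonzero column factors. Hence, for *distinct* $t_1,\dots,t_{2n+1}$ close to $1$, they have a solution $\underline s$ inside $I$.

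By Lemma 6, the corresponding function $\Phi-\theta\log t$ vanishes at these $2n+1$ points. By (8), the zeros are simple. Integrating (6) gives $e^\Phi=F/G$, where
$$F(t)=e^C\,\frac{\prod_{j=1}^{n-1}(t+s_{2j+1})}{\prod_{j=1}^n(t+s_{2j})},\qquad
G(t)=\frac{\prod_{j=1}^{n-1}(t+s_{2j})}{\prod_{j=1}^n(t+s_{2j-1})}. \tag{13}$$
In each fraction the zeros interlace the poles, so all residues are positive. Thus $F,G$ have the form (4) with $c=2n$. Here $\phi_i>0=\psi_i$ for even $i$, and $\psi_i>0=\phi_i$ for odd $i$.

Replace the zero coefficients by small positive numbers. The simple zeros persist. Now take $\bar\sigma=1$ and
$$\beta_i=s_i^\gamma,\qquad e_i=\lambda\psi_i/s_i-\ell,\qquad f_i=\lambda\phi_i-\ell .$$
The equilibrium prices do not depend on $\lambda>0$. For large $\lambda$ the endowments are positive, and by (3) so is consumption at each equilibrium. This proves (12) and the last assertion of the theorem.

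**The Toeplitz matrix.** We use the Carathéodory–Toeplitz theorem [13, §1.3]. It says that $T_m$ is positive semidefinite if and only if some holomorphic function on the unit disc with positive real part equals $K+O(\zeta^m)$. If $T_m$ is also singular, that function is rational and purely imaginary on the unit circle away from its poles.

The map
$$t(\zeta)=\frac{1+2\zeta/\rho+\zeta^2}{1-2\zeta/\rho+\zeta^2}$$
is a real Möbius transformation of $\zeta+1/\zeta$. It maps the disc conformally onto $\Omega$, with $t(0)=1$, and $K=t(\zeta)^{\theta/2}$.

Suppose $\theta<\theta_k=\theta_k(S)$. Proposition 8 gives $\Phi\in\mathcal H$ with $\Phi=\theta_k\log t+O((t-1)^{2k+1})$. Then
$$\exp\Big(\frac\theta{2\theta_k}\Phi(t(\zeta))\Big)=K(\zeta)+O(\zeta^{2k+1}).$$
The left side takes its values in the sector $|\arg|\le\pi\theta/(2\theta_k)<\pi/2$. It cannot be a rational function that is purely imaginary on the circle. So $T_{2k+1}$ is positive definite.

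Conversely, suppose $T_{2k}$ is positive definite. It remains so when $\theta$ is replaced in (1) by a slightly larger $\vartheta$. Hence there is $\tilde K$ with positive real part and $\tilde K=t(\zeta)^{\vartheta/2}+O(\zeta^{2k})$. After averaging with $\overline{\tilde K(\bar\zeta)}$, we may assume that it has real coefficients. Then $2\log\tilde K$, as a function of $t$, belongs to $\mathcal H$. Lemma 6 and Proposition 8 give $\theta<\vartheta\le\theta_k$.

Thus $T_{2n+1}$ is positive definite and $T_{2n+2}$ is not. $\square$

## 3. The case $\gamma>2$

Throughout this section $0<\theta<1$.

*Proof of Theorem 2.* Define $S_n$ by $\theta_n(S_n)=\theta$ and put $B_n=S_n^{2\gamma}$. The first assertion follows from (12), (11) and $\theta_{n+1}<\theta_n$.

1. Since $\theta_1=\rho$, we have $S_1=(1+\theta)/(1-\theta)=\gamma/(\gamma-2)$. For $n=2$, the extremal density in the variable $v$ is $-1$ for $|v|<v_3$ and $1$ for $v_3<|v|<\rho$. Its moments of orders $0$ and $2$ give $\rho-2v_3=\theta=\rho^3-2v_3^3$. Eliminating $v_3$ gives the cubic. The root is unique, since $4(\rho^3-\theta)-(\rho-\theta)^3$ increases on $(\theta,1)$.

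2. If $N=2n+1\ge3$, then $\theta<\theta_n(S)$, and (11) gives $n(n+1)<(\gamma-2)(S-1)$. Now use $N^2=1+4n(n+1)$. The case $N=1$ is trivial.

3. Suppose that along a sequence $S\downarrow S_n$ there are economies with $c\le2n-1$ types and $2n+1$ equilibria. Choose $2n$ equilibria in each. By (10), their values of $t$ stay in a compact subset of $(0,\infty)$.

   Write $F/G=\lambda F_0/G_0$, where the coefficients of $F_0$ and those of $G_0$ each sum to one. Evaluation at an equilibrium shows that $\lambda$ and $1/\lambda$ are bounded. Along a subsequence, $c$ is constant and all these data converge.

   By Hurwitz's theorem, the limit of (5) has at least $2n$ positive zeros, counted with multiplicity. By Lemmas 5 and 6 we are in the equality case of Proposition 8 for $S_n$. So the limit of $F/G$ is given by (13) and has degree $2n-1$. But a quotient of two sums (4) has degree at most $c-1\le2n-2$, a contradiction. $\square$

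For Theorem 3 we need a recursion, which is also a convenient way to compute $N$. Define $\delta>0$ by $\cosh\delta=1/\rho$, or equivalently
$$\tanh(\delta/2)=B^{-1/(4\gamma)}. \tag{14}$$
Put $X=\cosh2\delta$ and $Y=\sinh2\delta$. Start from $(A_1,U_1,V_1)=(\theta\cosh\delta,\theta\sinh\delta,0)$. As long as $\alpha_k:=A_k/(2k-1)<1$, set
$$\begin{aligned}
\tilde U_k&=\frac{(1+\alpha_k^2)U_k+2\alpha_kV_k}{1-\alpha_k^2},& V_{k+1}&=\frac{(1+\alpha_k^2)V_k+2\alpha_kU_k}{1-\alpha_k^2},\\
A_{k+1}&=XA_k+Y\tilde U_k,& U_{k+1}&=YA_k+X\tilde U_k.
\end{aligned} \tag{15}$$
The sequences $A_k,U_k,V_k$ are nonnegative and increasing.

**Proposition 9.** *$N(\gamma,B)=2k-1$, where $k$ is the first index with $\alpha_k\ge1$.*

*Proof.* Schur's algorithm defines germs at the origin by
$$\varphi_1=\frac{K-1}{\zeta(K+1)},\qquad\varphi_{j+1}=\frac{\varphi_j-\varphi_j(0)}{\zeta\,(1-\varphi_j(0)\varphi_j)}.$$
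The matrix $T_m$ is positive definite if and only if $|\varphi_j(0)|<1$ for all $j<m$ [13, Chapters 1 and 3].

Here $\zeta\varphi_1=\tanh\big(\frac\theta4\log t(\zeta)\big)$ is odd. With $z=\zeta^2$ we therefore have $\varphi_{2k-1}=g_k(z)$ and $\varphi_{2k}(0)=0$, where
$$g_k=\frac{g_k(0)+zg_{k+1}}{1+g_k(0)\,zg_{k+1}}. \tag{16}$$
By Theorem 1, it suffices to show that $g_k(0)=\alpha_k$.

Put $A_0=A_1$, so that $YU_k=XA_k-A_{k-1}$ for all $k\ge1$. Set $W=1-2Xz+z^2$ and
$$L_k=A_k-A_{k-1}z,\qquad M_k=(2k-1)W-2YV_kz,\qquad R_k=z(A_kz-A_{k-1}).$$
We claim that
$$2zWg_k'=L_k-M_kg_k+R_kg_k^2. \tag{17}$$
At $z=0$ this gives $g_k(0)=\alpha_k$.

For $k=1$, (17) follows from $\frac{d}{d\zeta}\log t(\zeta)=4(1-z)/(\rho W)$. For the inductive step, write $\alpha=\alpha_k$. By (15),
$$\begin{aligned}
L_k-\alpha M_k+\alpha^2R_k&=(1-\alpha^2)\,zL_{k+1},\\
(1+\alpha^2)M_k-2\alpha(L_k+R_k)&=(1-\alpha^2)(M_{k+1}-2W),\\
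\alpha^2L_k-\alpha M_k+R_k&=(1-\alpha^2)\,R_{k+1}/z.
\end{aligned}$$
Substituting (16) into (17) therefore gives
$$2zW(zg_{k+1})'=zL_{k+1}-(M_{k+1}-2W)\,zg_{k+1}+zR_{k+1}g_{k+1}^2,$$
which is (17) for $k+1$. $\square$

*Proof of Theorem 3.* Put $r_k=(k-\frac12)\delta$, so that $\alpha_k=\delta A_k/(2r_k)$. By Proposition 9, the recursion stops at time $r_k=N\delta/2$. By (14), we must show that $N\delta/2\to\kappa(\gamma)$ as $\delta\to0$.

**Step 1: the limit system.** For bounded $(A_k,U_k,V_k)$ and $r_k$ bounded away from zero, (15) agrees up to $O(\delta^2)$ with Euler's scheme of step $\delta$ for
$$A'=2U,\qquad U'=2A+\frac{AV}r,\qquad V'=\frac{AU}r. \tag{18}$$
We use the Briot–Bouquet theorem [6, Chapter 4]. A holomorphic system $ru'=\Psi(r,u)$ with $\Psi(0,0)=0$ has a holomorphic solution with $u(0)=0$, provided that no eigenvalue of $\partial_u\Psi(0,0)$ is a positive integer. For $u=(A-\theta,U,V)$ the eigenvalues are $0$ and $\pm\theta$. So (18) has a holomorphic solution with initial value $(\theta,0,0)$.

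Let $[0,\kappa)$ be its maximal interval of existence. Since $U'(0)=2\theta/(1-\theta^2)$ and $V'(0)=\theta U'(0)$, the three components are positive and increasing on $(0,\kappa)$. If $\kappa<\infty$, then $A\to\infty$ at $\kappa$, since otherwise $(U,V)$ would solve a linear system with bounded coefficients near $\kappa$. As $A'=2U$, also $U\to\infty$.

**Step 2: convergence.** Put $P_k=U_k+V_k$. From
$$\tilde U_k\pm V_{k+1}=\frac{1\pm\alpha_k}{1\mp\alpha_k}(U_k\pm V_k)$$
we get $V_k\le U_k$ and, with $m=2k-1$,
$$\frac{m+A_k}{m-A_k}P_k\le P_{k+1}\le YA_k+X\frac{m+A_k}{m-A_k}P_k,\qquad
\delta P_k\le A_{k+1}-A_k\le YP_{k+1}. \tag{19}$$

Fix $\theta'\in(\theta,1)$ and $C_0=2/(1-\theta')$. We claim that there is $r_*>0$ such that, for small $\delta$ and $r_k\le r_*$,
$$A_k\le\theta',\qquad P_k\le C_0(m-\theta')\delta .$$
This holds for $k=1$. If it holds up to $k$, then (19) gives
$$P_{k+1}\le C_0(m+\theta')\delta+2\delta+O(\delta^2)\le C_0(m+2-\theta')\delta.$$
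Summing the last inequality in (19) gives $A_{k+1}\le A_1+6C_0r_{k+1}^2$. For $r_{k+1}\le r_*$ and $r_*$ small, this is at most $\theta'$. The claim follows.

By the claim and (19), all increments on $[0,r_*]$ are $O(\delta)$. So the piecewise linear interpolants are uniformly Lipschitz. Each of their limit points is a Lipschitz solution of (18) with initial value $(\theta,0,0)$.

Such a solution is unique. Given two of them, let $E$ be the supremum of $(|\Delta U(s)|+|\Delta V(s)|)/s$ over $0<s\le r$, where $\Delta$ denotes their difference. Then $|\Delta A|\le Er^2$ on $[0,r]$, and (18) gives $E\le(\theta+O(r))E$. Hence $E=0$ for small $r$.

So the scheme converges to the solution of Step 1 near zero. By the usual convergence of Euler's scheme, it then converges, without stopping, on every compact subinterval of $[0,\kappa)$. Thus $\liminf N\delta/2\ge\kappa$. Part 2 of Theorem 2 now gives $\kappa\le2\sqrt{\gamma-2}<\infty$.

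**Step 3: the recursion stops near $\kappa$.** Fix $\eta>0$ and put $\Lambda=\kappa+\eta$. Suppose that, for arbitrarily small $\delta$, we have $\alpha_k<1$ whenever $r_k\le\Lambda$. For these $k$ we have $A_k<2\Lambda/\delta$ and, by (19),
$$A_{k+1}\ge A_k+\delta P_k,\qquad P_{k+1}\ge P_k+\delta A_kP_k/\Lambda .$$
Let $\mu_k=\min(A_k,\sqrt{P_k})$. Within this range of indices, $\mu_{k+j}\ge2\mu_k$ as soon as $j\delta\mu_k\ge1+3\Lambda$. Since $\delta<2\Lambda/\mu_k$, a doubling takes time at most $(1+5\Lambda)/\mu_k$.

By Steps 1 and 2, for small $\delta$ there is $k$ with $r_k<\kappa$ and $\mu_k>2(1+5\Lambda)/\eta$. From there, infinitely many doublings occur before time $\Lambda$, which is absurd. Hence $N\delta/2\to\kappa$.

**Step 4: the Painlevé equation.** System (18) preserves the relation $U^2-V^2=A^2-\theta^2$. Put $w=(U+V)/(A+\theta)$, so that $U-V=(A-\theta)/w$. Then
$$w'=1-w^2+\frac{Aw}r,\qquad A'=(A+\theta)w+\frac{A-\theta}w.$$
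Eliminating $A$ gives $(rw'/w)'=r(w^2-w^{-2})-(1-\theta)(w-w^{-1})$. This is (2), since $\nu=1-\theta$.

The function $w$ is analytic on $[0,\kappa)$ and $w(0)=0$. The function $H=U-V$ satisfies $H'=A(2-H/r)$, $H(0)=0$ and $H'(0)<2$. So $0<H<2r$ on $(0,\kappa)$, and $w=(A-\theta)/H\to\infty$ at $\kappa$. Solutions of Painlevé III continue meromorphically away from the origin [6], so $\kappa$ is the first positive pole of $w$.

Finally, insert $w=\sum_{j\ge1}w_jr^j$ into (2) multiplied by $rw$. This forces $w_1=1/\nu$. For $j\ge2$ it expresses $((j-1)^2-\nu^2)w_j$ through the earlier coefficients. Since $0<\nu<1$, the solution is unique. $\square$

*Proof of Corollary 4.* For $\gamma\le2$ we have $\theta\ge1$, so $N=1$ by (12). For $\gamma>2$, the function $\gamma(B^{1/(2\gamma)}-1)$ decreases in $\gamma$. Part 2 of Theorem 2 then gives $N^2<1+8(B^{1/4}-1)<9B^{1/4}$. The second assertion follows from Theorem 3 with $\gamma$ close to $2$. $\square$

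### 3.1. The Toda–Walsh example and five equilibria

Let $\gamma=3$. Theorem 2 gives $B_1=729$, $\rho_2\approx0.79716$ and $B_2\approx8.860^6\approx4.84\times10^5$.

The CRRA example of Toda and Walsh [14], revisited in [9], has discount factors $6^{\pm3}$ and equilibrium prices $1/8$, $1$ and $8$. Since $B_1<6^6<B_2$, one cannot create a fourth equilibrium by changing the endowments or by adding any number of types of intermediate patience.

Five equilibria do occur for $B=9^6$. In (13) take $\underline s=(1/9,1/\omega,\omega,9)$ with $\omega=1.35295$, and choose $C$ so that $F(1)=G(1)$. With $q=p^{1/3}$, the equilibrium equation is
$$q(q^2+9)(\omega q^2+1)^2-(9q^2+1)(q^2+\omega)^2=0 .$$
Its left side equals $(q-1)q^3\,\Pi(q+q^{-1}-2)$, where
$$\Pi(d)=\omega^2d^3+(7\omega^2-9)d^2+(23\omega^2+2\omega-45)d+2(\omega+1)(17\omega-23).$$
Since $\Pi(0)>0>\Pi(1/40)$, the polynomial $\Pi$ has two positive roots. Each gives two reciprocal prices, so together with $p=1$ there are five equilibria. They are regular by (8), and so they persist when the zero endowments are made slightly positive.

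**Remark 10.** The maximum $N(\gamma,B)$ is attained with $N-1$ types. By part 3 of Theorem 2, fewer types do not suffice just above a threshold. We have not determined the maximum when the patience ratio is bounded by $B$ and the number of types is also restricted to be less than $N-1$.
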